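# A Short Convergence Proof for the Inertial Multi-Step Projection Method for Monotone Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone nonlinear equations; Projection method; Inertial extrapolation; Backtracking line search; Quasi-Fejér sequence

**Abstract.** This paper gives a short, self-contained proof of Sukprasert's convergence theorem for the self-adaptive inertial multi-step projection method. Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and monotone and have a zero. With summable inertial displacements and the method's safeguard on the search direction, every infinite sequence of iterates converges to a zero of $F$. The proof rests on one observation: near a point and a descent direction at that point, a single fixed trial step always passes the line-search test. At an iterate, this shows that the line search terminates. At a cluster point, together with the projection inequality, it shows that the cluster point is a solution. The usual analysis of the last rejected step, the telescoping sum, and the preliminary proof that the residual vanishes are not needed. Neither is the Lipschitz assumption of the original theorem.

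## 1. Introduction

Optimality conditions for smooth convex minimization and convex–concave saddle-point problems lead to systems of the form

$$F(x)=0, \tag{1.1}$$

with $F:\mathbb{R}^n\to\mathbb{R}^n$ continuous and monotone. For large $n$, methods that use only values of $F$ are often preferred.

Many such methods descend from the hyperplane projection scheme of Solodov and Svaiter [7]. A line search finds a hyperplane separating the current point from the solutions, and the point is then projected onto it. Inertial variants first extrapolate from earlier iterates; see, for example, [3]. Sukprasert [8] added a safeguarded multi-step direction, obtaining the self-adaptive inertial multi-step projection method (AIMSPM). The main result [8, Theorem 4.6] states that its iterates converge to a solution if (1.1) is solvable and $F$ is monotone and Lipschitz continuous.

The established proofs for this family follow a common plan. After checking that the line search terminates, they sum a projection inequality to show that $\alpha_k\|d_k\|\to0$, where $\alpha_k$ is the stepsize and $d_k$ the direction. They then analyze the line search a second time, through the last step it rejected, to show that the residual becomes small. Only after this is a cluster point identified as a solution.

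The second analysis has two versions. One uses a Lipschitz constant to bound the stepsizes from below, as in [8]; see also [5]. The other, going back to [7], assumes that the residual stays away from zero, deduces $\alpha_k\to0$, and takes a limit in the violated test. This version needs only continuity and is the simplest earlier argument known to us. It is used by Hamiss, Alshahrani and Syed [2, Theorem 1]. In the setting closest to ours, Jin, Wang and Deng [4, Theorem 4.1] use it for a method with summable perturbations.

Our proof analyzes the line search once. The reason it terminates is stable under small changes of the point and the direction, so it also applies at a cluster point. A single limit in the projection inequality then shows that this point solves (1.1).

The ingredients are classical. The projection inequality comes from [7], and the treatment of summable errors and the passage from a subsequence to the whole sequence are standard quasi-Fejér arguments [1]. Excluding a cluster point by a locally uniform Armijo step is a familiar idea in smooth minimization; see Polak [6] and also [9]. Here that idea is applied with the distance to a solution in place of an objective function.

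The paper provides:

(i) a complete proof of [8, Theorem 4.6] from one continuity lemma, one distance inequality, and one subsequence;

(ii) the same conclusion for every continuous monotone $F$ that has a zero, under the same inertial control and safeguard; and

(iii) under these hypotheses, the vanishing of the residual and finite termination for positive tolerances as immediate consequences.

Lipschitz continuity was already known to be unnecessary for related methods [2, 4, 7]. The contribution is the simpler argument.

Section 2 lists the assumptions, and Section 3 recalls the method. The proof is in Section 4. Section 5 compares it with earlier proofs, and Section 6 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $S$ for the set of solutions of (1.1).

**Definition 2.1.** *We call $F$ monotone when $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb{R}^n$.*

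**Assumption 2.2.** *The mapping $F:\mathbb{R}^n\to\mathbb{R}^n$ satisfies:*

(A1) $S\neq\emptyset$;

(A2) $F$ *is monotone;*

(A3) $F$ *is continuous.*

These are the assumptions of [8], with Lipschitz continuity weakened to continuity. Monotonicity will be used only through its special case

$$\langle F(z),z-p\rangle\ge0,\qquad z\in\mathbb{R}^n,\ p\in S. \tag{2.1}$$

## 3. The Self-Adaptive Inertial Multi-Step Projection Method

This section recalls the method of [8]. Its parameters are $\rho,\sigma,\kappa>0$, $\eta\in(0,1)$, and positive numbers $\varepsilon_k$ with $\sum_k\varepsilon_k<\infty$.

### 3.1. Adaptive inertial extrapolation

The extrapolated point is $w_k=x_k+\theta_k(x_k-x_{k-1})$, where $\theta_k\ge0$ is chosen so that

$$\|w_k-x_k\|=\theta_k\|x_k-x_{k-1}\|\le\varepsilon_k. \tag{3.1}$$

The adaptive rule of [8] takes the largest such $\theta_k$ in a given interval $[0,\theta_{\max}]$. Any choice satisfying (3.1) is allowed here.

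### 3.2. Multi-step derivative-free direction

Suppose $g_k:=F(w_k)\ne0$. In [8], the memory vector $\bar s_{k-1}$ is a convex combination of recent differences $w_{k-j+1}-w_{k-j}$. For our purposes it may be any vector. Put

$$q_k=\bar s_{k-1}-\frac{\langle g_k,\bar s_{k-1}\rangle}{\|g_k\|^2}\,g_k,\qquad d_k=-g_k+\beta_kq_k,$$

where $\beta_k$ is any real number obeying the safeguard

$$\|\beta_kq_k\|\le\kappa\|g_k\|. \tag{3.2}$$

The orthogonality $\langle g_k,q_k\rangle=0$ and the triangle inequality give

$$\langle F(w_k),d_k\rangle=-\|F(w_k)\|^2,\qquad \|d_k\|\le(1+\kappa)\|F(w_k)\|. \tag{3.3}$$

### 3.3. Backtracking line search and projection correction

The *trial steps* are $\rho,\rho\eta,\rho\eta^2,\dots$. We say that $\alpha$ *passes at* $(w,d)$ if

$$-\langle F(w+\alpha d),d\rangle\ge\sigma\alpha\,\|F(w+\alpha d)\|\,\|d\|^2. \tag{3.4}$$

The stepsize $\alpha_k$ is the largest trial step that passes at $(w_k,d_k)$, and $z_k=w_k+\alpha_kd_k$. If $F(z_k)\ne0$, the next iterate is

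$$x_{k+1}=w_k-\delta_ku_k,\qquad u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad \delta_k=\langle u_k,w_k-z_k\rangle. \tag{3.5}$$

This is the update (3.12)–(3.13) of [8], written with a unit normal.

**Algorithm 1** (AIMSPM [8]). Given $x_0,x_1\in\mathbb{R}^n$ and $\mathrm{Tol}\ge0$, repeat for $k=1,2,\dots$:

1. Form $w_k$ subject to (3.1). If $\|F(w_k)\|\le\mathrm{Tol}$, stop and return $w_k$.
2. Form $d_k$ subject to (3.2).
3. Compute $\alpha_k$ and $z_k$. If $F(z_k)=0$, stop and return $z_k$.
4. Compute $x_{k+1}$ from (3.5).

The stop in Step 3 only makes explicit a case in which a solution has been found and the update of [8] is undefined; compare the stopping rule (5.4) there. It excludes no infinite sequence generated by the original algorithm. We also allow $\mathrm{Tol}=0$, in which case any returned point lies in $S$.

## 4. Convergence Analysis

**Lemma 4.1.** *Let $F$ be continuous and let $\langle F(\bar w),\bar d\rangle<0$. Then some trial step $a$ passes at every $(w,d)$ in a neighborhood of $(\bar w,\bar d)$.*

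*Proof.* Both sides of (3.4) are continuous in $(w,d,\alpha)$, and the inequality is strict at $(\bar w,\bar d,0)$. It therefore holds on $U\times[0,t)$ for some neighborhood $U$ of $(\bar w,\bar d)$ and some $t>0$. Take any trial step $a<t$. ∎

**Theorem 4.2.** *Under Assumption 2.2, the summable inertial control (3.1), and the safeguard (3.2), Algorithm 1 is well defined. If it does not stop, then $\{x_k\}$ converges to a point of $S$.*

*Proof.* Each line search terminates, by (3.3) and Lemma 4.1 at $(w_k,d_k)$. Suppose that the algorithm does not stop.

*The distance to each solution converges.* Fix $p\in S$ and put $r_k=\|x_k-p\|$. We have

$$0\le\sigma\alpha_k^2\|d_k\|^2\le\delta_k\le\langle u_k,w_k-p\rangle.$$

The middle inequality is (3.4) multiplied by $\alpha_k/\|F(z_k)\|$, and the last is (2.1) at $z=z_k$. Also, $\|w_k-p\|\le r_k+\varepsilon_k$ by (3.1). Hence

$$
\begin{aligned}
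r_{k+1}^2&=\|w_k-p\|^2-2\delta_k\langle u_k,w_k-p\rangle+\delta_k^2\\
&\le\|w_k-p\|^2-\delta_k^2\\
&\le(r_k+\varepsilon_k)^2-\sigma^2\alpha_k^4\|d_k\|^4.
\end{aligned}\tag{4.1}
$$

In particular $r_{k+1}\le r_k+\varepsilon_k$, so the nonnegative sequence $r_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Since the tails tend to zero, $r_k$ converges to some $r$.

*A cluster point is a solution.* The sequence $\{w_k\}$ is now bounded, and so is $\{d_k\}$, by (3.3) and continuity of $F$. Choose an infinite index set $\mathcal K$ along which $(w_k,d_k)\to(\bar w,\bar d)$. By (3.3),

$$\langle F(\bar w),\bar d\rangle=-\|F(\bar w)\|^2.$$

Suppose $F(\bar w)\ne0$. Then $\bar d\ne0$, and Lemma 4.1 gives a trial step $a>0$ that passes at $(w_k,d_k)$ for all large $k\in\mathcal K$. For these $k$ we have $\alpha_k\ge a$, because $\alpha_k$ is the largest trial step that passes. Letting $k\to\infty$ along $\mathcal K$ in (4.1) gives

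$$r^2\le r^2-\sigma^2a^4\|\bar d\|^4<r^2,$$

which is impossible. Thus $\bar w\in S$.

*The whole sequence converges.* By the first part with $p=\bar w$, the sequence $\|x_k-\bar w\|$ converges. Along $\mathcal K$ it is at most $\varepsilon_k+\|w_k-\bar w\|\to0$. Therefore $x_k\to\bar w$. ∎

A Lipschitz mapping is continuous, so Theorem 4.2 contains [8, Theorem 4.6] for the full range of parameters. The boundedness and residual statements of [8] now follow from it.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, if Algorithm 1 does not stop, then $F(w_k)\to0$, $d_k\to0$, and $\{x_k\}$, $\{w_k\}$, $\{z_k\}$ converge to the same solution. If $\mathrm{Tol}>0$, the algorithm stops after finitely many iterations.*

*Proof.* Let $x_k\to\bar w\in S$. By (3.1), $w_k\to\bar w$, so $F(w_k)\to0$. Then $d_k\to0$ by (3.3), and $z_k\to\bar w$ because $\alpha_k\le\rho$. If $\mathrm{Tol}>0$, an infinite run would thus eventually meet the test in Step 1, a contradiction. ∎

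**Remark 4.4.** The proof uses (A2) only through (2.1). It therefore holds verbatim for continuous pseudomonotone mappings with a zero. It also holds for any points $w_k$ with $\|w_k-x_k\|\le\varepsilon_k$ and any directions satisfying (3.3).

## 5. Comparison with Earlier Proofs

Table 1 compares Section 4 with the original proof and with the continuity-based proof of [4]. The algorithm in [4] also involves constraints and Anderson acceleration. The table lists only steps that remain when its argument is adapted to AIMSPM.

**Table 1.** Steps used in the convergence proofs.

| Step | [8, Section 4] | [4, Lemma 4.2, Theorem 4.1] | This paper |
|---|---|---|---|
| Projection inequality and convergence of distances | yes | yes | yes |
| Telescoping sum, with bounds on the error terms | yes | yes | no |
| Second line-search analysis, at the last rejected step | yes | yes | no |
| Lipschitz estimate for the stepsize | yes | no | no |
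| Reduction to the case $\alpha_k\to0$ | no | yes | no |
| Residual limit proved before a solution is located | yes | yes | no |

The proof for the unperturbed method in [2, Lemma 9 and Theorem 1] also uses the telescoping sum, the reduction to $\alpha_k\to0$, and the rejected step.

Two facts account for the savings. First, Lemma 4.1 takes no more work than the usual proof that backtracking terminates, but its conclusion holds on a neighborhood. It therefore replaces both [8, Lemma 4.2] and the stepsize analysis in [8, Lemma 4.5]. Second, the contradiction is obtained directly in (4.1), where $r_{k+1}^2$ and $(r_k+\varepsilon_k)^2$ have the same limit. No prior information on the asymptotic behavior of the stepsizes or residuals is required.

None of the omitted steps is delegated to a cited result. Beyond the displayed computations, the proof uses only elementary properties of continuous functions, the convergence of bounded monotone sequences, and the Bolzano–Weierstrass theorem.

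## 6. Conclusion

For a continuous monotone mapping on $\mathbb{R}^n$ with a zero, every infinite run of AIMSPM with summable inertial control and safeguarded directions converges to a solution. Near a cluster point that is not a solution, one fixed trial step would pass the test infinitely often. The squared distance to a solution would then drop by a fixed amount infinitely often, which a convergent sequence cannot do. Like the original theorem, the result is finite-dimensional and gives no rate of convergence.
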